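# OPTIMAL SOLVERS FOR THE REGULARIZATION PATH IN POISSON CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal solver treats a Poisson control problem with $n$ unknowns in $O(n)$ operations for one value of the regularization parameter $\beta$. We ask what it costs to treat all values. For distributed control on a convex polygon or polyhedron, with uniformly refined meshes of final size $h$, we show that $O(n)$ operations produce a representation of the state and the control for every $\beta$ with $h^4\le 2\beta\le 1$. For each target in $L_2$ and each such $\beta$, the error obeys the same bound, up to a constant, as a separate fine-grid solve. Any point on the graph of the misfit against $\beta$ then costs $O(\log^2 n)$ operations. The method uses quadratic elements on grids which become coarser as $\beta$ grows. For control and observation on subdomains, and for Neumann boundary control on a convex polygon (with $h^{3/2}$ in place of $h^2$), it reduces the path to linear systems with $O(n)$ unknowns in total. For the first problem we also prove that, in the worst case, a basis for the path occupies storage of order $n\log^2 n$ if it consists of fine-grid vectors, and of order $n\log n$ if it consists of nodal vectors of linear elements from the whole mesh hierarchy.

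**Key words.** PDE-constrained optimization, optimal control, Tikhonov regularization, multilevel methods, shifted linear systems, lower bounds

**AMS subject classifications.** 49M25, 65F10, 65N30, 65N55, 65Y20

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron, and let $\hat u\in L_2(\Omega)$. Our basic problem is the distributed control problem

$$\min_{u,f}\ \tfrac12\|u-\hat u\|^2+\beta\|f\|^2, \tag{1.1}$$

$$\text{subject to}\quad -\nabla^2u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.2}$$

with $L_2$ norms. We write $(u_\beta,f_\beta)$ for the minimizer and $J(\beta)$ for the minimum, and call $\beta\mapsto(u_\beta,f_\beta)$ the *regularization path*.

Rees, Dollar, and Wathen [17] call a solver for this problem optimal if it needs $O(n)$ operations for $n$ unknowns. To choose $\beta$ they plot $\|u_\beta-\hat u\|$ against $\log\beta$ [17, Figure 5.1]. Each point of that graph is itself a control problem, and the range of $\beta$ which the mesh resolves widens under refinement. Can the entire graph, and the path behind it, be computed in $O(n)$ operations?

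We require the accuracy of a separate fine-grid solve at every $\beta$. For mesh size $h$ and $h^4\le2\beta\le1$, this means

$$e_\beta(\tilde u,\tilde f):=\big(\|u_\beta-\tilde u\|^2+2\beta\|f_\beta-\tilde f\|^2\big)^{1/2}\le C h^2\sqrt{J(\beta)/\beta}, \tag{1.3}$$

with $C$ independent of $h$, $\beta$, and $\hat u$. The finite element solution of [17] satisfies (1.3). Up to a constant and to data oscillation, it does no better for any target or any $\beta$ in this range (Corollary 5.2).

We show that the answer is yes. Suitably scaled, the discretization error of quadratic elements hardly depends on $\beta$. A fine grid is therefore needed only for the smallest $\beta$, and the changes in the solution as $\beta$ increases can be computed on ever coarser grids.

We also consider two variants. In the *subdomain problem*, $f$ is supported in $\omega_c$ and the misfit is measured on $\omega_o$. These are Lipschitz subdomains of $\Omega$ resolved by the coarsest mesh. In the *boundary control problem*, $d=2$, the constraint is

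$$-\nabla^2u=0\ \text{ in }\Omega,\qquad \partial u/\partial n=f\ \text{ on }\partial\Omega, \tag{1.4}$$

and $f$ is measured in $L_2(\partial\Omega)$. In both cases $e_\beta$ uses the norms of the cost functional. For these variants we bound the total size of the linear systems to be solved, but we do not supply a linear-cost solver for those systems.

For a single $\beta$, preconditioners which are robust in both $h$ and $\beta$ were given by Schöberl and Zulehner [18] and by Pearson and Wathen [16]. Burstedde and Kunoth [6] reach discretization accuracy by nested iteration, and Langer et al. [12] study the choice $\beta\sim h^4$. Griesbaum, Kaltenbacher, and Vexler [10] use adaptive meshes to locate one good value of $\beta$.

The usual tools for many values are shifted Krylov methods [8], rational Krylov methods [1], and reduced bases [14]. These build a basis of fine-grid vectors, and we show that (1.3) can force such a basis to contain of order $\log^2n$ vectors. Multilevel collocation [19] and sparse tensor methods [2] share the work between meshes. With linear elements this idea removes exactly one of the two logarithms. The closest idea to ours is Brandt's frozen-$\tau$ technique [5], in which fine-grid corrections are reused during a continuation process. We know of no earlier $O(n)$ bound for the whole path at the accuracy (1.3).

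Section 2 puts the three problems in a common form. Section 3 gives the algorithm and its error analysis, and section 4 proves the operation count. Lower bounds follow in section 5, and conclusions in section 6.

## 2. Formulation and structure.

We use nested, shape-regular, quasi-uniform meshes obtained by uniform refinement. They consist of simplices, or of rectangles or boxes, of diameter comparable to $h_\ell=2^{-\ell}$. Let $V_\ell^1$ and $V_\ell$ be the continuous linear ($\mathbf P_1$ or $\mathbf Q_1$) and quadratic ($\mathbf P_2$ or $\mathbf Q_2$) finite element spaces. They have zero boundary values, except in the case (1.4). Put

$$h=h_L,\qquad n=\dim V_L^1\simeq2^{dL},\qquad n_\ell=\dim V_\ell\le C2^{d\ell}.$$

Constants never depend on $L$, $\ell$, $\beta$, or $\hat u$. We count operations in exact arithmetic, and regard $\|\hat u\|$ and the load vector of $\hat u$ on $V_L$ as given.

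Each problem has the form $\min_f\frac12\|Tf-\hat u\|^2+\beta\|f\|^2$, where $T$ maps the control to the observed state. For (1.4) the control must have mean zero, and the optimal state has the same mean as $\hat u$. We subtract this mean and let $T$ act between functions of mean zero.

Replacing the PDE by its Galerkin approximation in $V_\ell$ gives an operator $T_\ell$. For the subdomain problem the discrete optimality system is

$$\begin{bmatrix}M_o&K\\K&-\frac1{2\beta}M_c\end{bmatrix}\begin{bmatrix}\mathbf u\\ \boldsymbol\lambda\end{bmatrix}=\begin{bmatrix}\mathbf b\\0\end{bmatrix},\qquad f=\frac{\lambda}{2\beta}\ \text{ on }\omega_c, \tag{2.1}$$

where $K$ is the stiffness matrix and $M_o$, $M_c$ are the mass matrices of the subdomains. If $\omega_c=\omega_o=\Omega$, this is the system (2.6) of [17] with the control eliminated. For (1.4), $M_c$ is the boundary mass matrix.

It is convenient to rescale the optimality conditions; compare [9]. Let $s=\sqrt{2\beta}$ and

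$$\mathcal S=\begin{bmatrix}0&T\\-T^*&0\end{bmatrix},\qquad \hat X=\begin{bmatrix}\hat u\\0\end{bmatrix},\qquad X(s)=\begin{bmatrix}\hat u-u_\beta\\ sf_\beta\end{bmatrix}.$$

The conditions $u_\beta=Tf_\beta$ and $s^2f_\beta=T^*(\hat u-u_\beta)$ become $(s+\mathcal S)X(s)=s\hat X$. Moreover $\|X(s)\|^2=2J(\beta)$, which is nondecreasing in $s$. Define

$$R(s)=s(s+\mathcal S)^{-1},\qquad P(s)=I-R(s)=\mathcal S(s+\mathcal S)^{-1},$$

so that $X(s)=R(s)\hat X$. Since $\mathcal S$ is skew-adjoint, $R(s)$ and $P(s)$ have norm at most one for $s>0$. They extend analytically to $\operatorname{Re}s>0$, where $\|R(s)\|\le|s|/\operatorname{Re}s$. Direct calculation gives

$$R(t)-R(s)=\frac{t-s}{s}P(t)R(s),\qquad X(t)-X(s)=\frac{t-s}{s}P(t)X(s). \tag{2.2}$$

The quantity which we shall approximate is

$$W(s)=s\big(\hat X-X(s)\big)=\big(su_\beta,\,-s^2f_\beta\big).$$

If $\tilde W=(s\tilde u,-s^2\tilde f)$, then $\|W-\tilde W\|=s\,e_\beta(\tilde u,\tilde f)$.

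Define $\mathcal S_\ell$, $R_\ell$, and $W_\ell$ in the same way from $T_\ell$. The two components of $W_\ell(s)$ are restrictions of finite element functions, found by one solve on level $\ell$. With $D_\ell=\mathcal S-\mathcal S_\ell$, the resolvent identity gives

$$R_\ell(s)-R(s)=s^{-1}R_\ell(s)D_\ell R(s),\qquad E_\ell(s):=W(s)-W_\ell(s)=R_\ell(s)D_\ell X(s). \tag{2.3}$$

We need only two properties of the discretization.

**PROPOSITION 2.1.** *Let $\eta_\ell=h_\ell^\kappa$, where $\kappa=2$ for the basic and subdomain problems and $\kappa=3/2$ for the boundary control problem. For quadratic elements there is $\theta\in(0,\frac12]$ such that*

$$\|D_\ell\|\le C\eta_\ell, \tag{2.4}$$

$$\|D_\ell\mathcal Sv\|\le C\eta_\ell^{1+\theta}\|\mathcal Sv\|^{1-\theta}\|v\|^\theta\quad\text{for all }v. \tag{2.5}$$

*The bound* (2.4) *also holds for linear elements.*

*Proof.* We use the following regularity results [7], [11]. Since $\Omega$ is convex, there is $\sigma\in(0,\frac12)$ such that the Dirichlet solution operator is bounded from $H^t(\Omega)$ to $H^{2+t}(\Omega)$ for $0\le t\le\sigma$. For $d=2$ and data of mean zero, the same holds for the Neumann solution operator $\mathcal N$, and the solution operator of (1.4) is bounded from $H^t(\partial\Omega)$ to $H^{3/2+t}(\Omega)$. Also, extension by zero from a Lipschitz domain is bounded in $H^\sigma$, because $\sigma<\frac12$.

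For the subdomain problem, which includes the basic one, the Aubin–Nitsche argument now gives

$$\|D_\ell w\|\le Ch_\ell^{\kappa+t}\|w\|_{H^t},\qquad t\in\{0,\sigma\}, \tag{2.6}$$

where the Sobolev norm is taken componentwise. For (1.4), Galerkin orthogonality gives, for $t,t'\in\{0,\sigma\}$,

$$|((T-T_\ell)f,v)|\le\|\nabla(T-T_\ell)f\|\inf_{\chi\in V_\ell}\|\nabla(\mathcal Nv-\chi)\|\le Ch_\ell^{3/2+t+t'}\|f\|_{H^t(\partial\Omega)}\|v\|_{H^{t'}(\Omega)},$$

and (2.6) follows again. The case $t=0$ is (2.4), and it needs only linear elements.

In each problem the components of $\mathcal Sv$ are bounded in $H^\kappa$ by $C\|v\|$. Here the norms are taken on $\omega_o$ and $\omega_c$, or on $\Omega$ and on each side of $\partial\Omega$. The interpolation inequality for Sobolev norms yields

$$\|\mathcal Sv\|_{H^\sigma}\le C\|\mathcal Sv\|^{1-\sigma/\kappa}\|v\|^{\sigma/\kappa}.$$

Together with (2.6), this proves (2.5) with $\theta=\sigma/\kappa$. ∎

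By (2.3) and (2.4), a separate solve on level $L$ satisfies $\|E_L(s)\|\le C\eta_L\|X(s)\|$, that is,

$$e_\beta\le Ch^\kappa\sqrt{J(\beta)/\beta}. \tag{2.7}$$

We aim to match this bound for all $s\in[h^\kappa,1]$ at once.

*Remark* 2.2. Inhomogeneous Dirichlet data, as in [17], are removed by subtracting their harmonic extension from $u$ and $\hat u$. Since $\|R(s)\|\le1$, an $L_2$ error $\delta$ in this extension changes $X(s)$ by at most $\delta$, for every $s$.

## 3. Coarse-grid continuation.

The bound for $E_\ell(s)$ is of order $\eta_\ell$. The next result shows that the change in $E_\ell(s)$ when $s$ doubles obeys a much smaller bound once $s\gg\eta_\ell$. This is the reason for the scaling in the definition of $W$.

**PROPOSITION 3.1.** *Assume* (2.4) *and* (2.5). *If $\eta_\ell\le s\le t\le2s$, then*

$$\|E_\ell(t)-E_\ell(s)\|\le C\eta_\ell\,(\eta_\ell/s)^\theta\,\|X(s)\|.$$

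*Proof.* Apply (2.5) to $v=(t+\mathcal S)^{-1}w$, for which $\|\mathcal Sv\|\le\|w\|$ and $\|v\|\le\|w\|/t$. This bounds $D_\ell P(t)$. With $\Sigma=\operatorname{diag}(I,-I)$ we have $\mathcal S^*=\Sigma\mathcal S\Sigma$ and $D_\ell^*=\Sigma D_\ell\Sigma$, so $(P(t)D_\ell)^*=\Sigma D_\ell P(t)\Sigma$. Hence

$$\|P(t)D_\ell\|=\|D_\ell P(t)\|\le C\eta_\ell(\eta_\ell/s)^\theta. \tag{3.1}$$

By (2.2), $\|X(t)\|\le2\|X(s)\|$. By (2.3) and (2.4), replacing $R_\ell$ by $R$ in the formulas for $E_\ell(s)$ and $E_\ell(t)$ changes each by at most $C\eta_\ell^2s^{-1}\|X(s)\|$. This is within the asserted bound, as $\eta_\ell\le s$. Finally, (2.2) gives

$$R(t)D_\ell X(t)-R(s)D_\ell X(s)=\frac{t-s}{s}R(s)\big[P(t)D_\ell X(t)+D_\ell P(t)X(s)\big],$$

and (3.1) bounds both terms. ∎

Let $s_j=2^j\eta_L$ and $I_j=[s_j,s_{j+1}]$ for the integers $0\le j<\kappa L$. These intervals cover $[h^\kappa,1]$. Let $\Pi_j^p$ denote polynomial interpolation of degree $p$ in the $p+1$ Chebyshev points of $I_j$, endpoints included.

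We use two standard facts [20, Theorems 8.2 and 15.2]. If a function is analytic and bounded by $B$ in the Bernstein ellipse of parameter 3, then its interpolation error is at most $2B\,3^{-p}$. The Lebesgue constant is at most $1+\frac2\pi\log(p+1)$. Both facts extend to functions with values in a Hilbert space by taking inner products with unit vectors.

**LEMMA 3.2.** *Assume* (2.4), *and let $p\ge1$. Then, uniformly on $I_j$,*

$$\|(I-\Pi_j^p)W_\ell\|\le C3^{-p}s_j\|X(s_j)\|\qquad\text{if }\eta_\ell\le s_j, \tag{3.2}$$

$$\|(I-\Pi_j^p)(W_\ell-W_{\ell-1})\|\le C3^{-p}\eta_\ell\|X(s_j)\|\qquad\text{if }\ell\ge1. \tag{3.3}$$

*Proof.* The ellipse lies in the disc $|z-\frac32s_j|\le s_j$, on which $\|R(z)\|$ and $\|R_\ell(z)\|$ are at most 5. On this disc (2.2) gives $\|X(z)\|\le10\|X(s_j)\|$, and then (2.3) gives $\|E_\ell(z)\|\le C\eta_\ell\|X(s_j)\|$. Since $W_\ell-W_{\ell-1}=E_{\ell-1}-E_\ell$, we obtain (3.3).

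For (3.2), write $W_\ell(z)=z\hat X-zX(z)-E_\ell(z)$. Interpolation reproduces the first term, and the other two are bounded by $Cs_j\|X(s_j)\|$. ∎

**ALGORITHM 3.3.** *Set $\gamma=\theta/(2\kappa)$ and $\ell(j)=L-\lfloor\gamma j\rfloor$. For $0\le j<\kappa L$:*

1. *At each of the $j+2$ Chebyshev points of $I_j$, solve the control problem on level $\ell(j)$. Store the computed value of $W_{\ell(j)}$ on that level. Its algebraic error may be as large as*
$$C2^{-j}\eta_L\|X(s_j)\|. \tag{3.4}$$
2. *Let $p_j$ be the polynomial of degree at most $j+1$ through these values.*

*For $s\in I_j$, the approximation $(\tilde u_\beta,\tilde f_\beta)$ is defined by*

$$\big(s\tilde u_\beta,\,-s^2\tilde f_\beta\big)=\tilde W(s):=p_j(s)+\sum_{i=1}^j\big(p_{i-1}(s_i)-p_i(s_i)\big). \tag{3.5}$$

The sum in (3.5) carries forward the fine-scale information found at smaller values of $\beta$. It is not assembled: only the values from step 1 are stored.

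**THEOREM 3.4.** *For each of the three problems, and for every target in $L_2$, the output of Algorithm* 3.3 *satisfies* (2.7) *for all $\beta$ with $h^{2\kappa}\le2\beta\le1$. The linear systems in step* 1 *have $O(n)$ unknowns in total.*

*Proof.* The choice of $\gamma$ gives $\eta_{\ell(i)}\le2^{\theta i/2}\eta_L\le s_i$. On $I_i$ write

$$F_i:=W-p_i=E_{\ell(i)}+(W_{\ell(i)}-p_i).$$

By (3.2), (3.4), and the bound on the Lebesgue constant,

$$\|W_{\ell(i)}-p_i\|\le C(2/3)^i\eta_L\|X(s_i)\|\quad\text{on }I_i. \tag{3.6}$$

Since $\theta\le\frac12$, we also have

$$\eta_{\ell(i)}(\eta_{\ell(i)}/s_i)^\theta\le2^{-\theta(1-\theta)i/2}\eta_L\le2^{-\theta i/4}\eta_L. \tag{3.7}$$

Let $s\in I_j$ and $t_i=\min(s,s_{i+1})$. Rearranging (3.5) gives

$$W(s)-\tilde W(s)=F_0(s_0)+\sum_{i=0}^j\big(F_i(t_i)-F_i(s_i)\big).$$

The first term is at most $C\eta_L\|X(s_0)\|$ in norm, by (2.3), (2.4), and (3.6). To the others we apply Proposition 3.1, (3.6), and (3.7). As $\|X(s_i)\|\le\|X(s)\|$ for $i\le j$, we obtain

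$$\|W(s)-\tilde W(s)\|\le C\eta_L\|X(s)\|\sum_{i\ge0}\big(2^{-\theta i/4}+(2/3)^i\big)\le C\eta_L\|X(s)\|.$$

Division by $s$ gives (2.7). Finally, for each fixed $r$,

$$\sum_j(j+2)^r\,n_{\ell(j)}\le Cn\sum_{j\ge0}(j+2)^r2^{-d\gamma j}=O(n). \tag{3.8}$$

The case $r=1$ bounds the number of unknowns. ∎

In particular, if an exact solve on level $\ell$ costs $O(n_\ell^a)$ operations with $a\ge1$, then the whole path costs $O(n^a)$.

**COROLLARY 3.5.** *After $O(n)$ further operations, $\|\tilde u_\beta-\hat u\|$ and $\sqrt{2\beta}\,\|\tilde f_\beta\|$ can be evaluated in $O(\log^2n)$ operations for any $\beta$ with $h^{2\kappa}\le2\beta\le1$. Each differs from its exact value by at most $Ch^\kappa\sqrt{J(\beta)/\beta}$.*

*Proof.* We precompute the Gram matrices of the stored states and of the stored controls. Multiply each stored vector by the appropriate mass matrix, and restrict the result to all coarser levels. For a vector from $I_i$ this costs $O(n_{\ell(i)})$. Its inner product with a vector from $I_j$, $j\ge i$, then costs $O(n_{\ell(j)})$. For each $j$ there are $O((j+2)^3)$ such products, so (3.8) bounds the total. Products with $\hat u$ are found in the same way from its load vector.

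Formula (3.5) involves $O(L)$ stored vectors, whose coefficients cost $O(L^2)$ to evaluate. Each squared norm therefore costs $O(L^2)$. The error bound follows from Theorem 3.4 and the triangle inequality. ∎

## 4. Multilevel solution of the linear systems.

From now on we treat the basic problem. We must reach the tolerance (3.4), which is relative to $\|X(s_j)\|$. This can be far smaller than $\|\hat u\|$, so we use nested iteration to obtain good starting values.

Let $A=-\nabla^2$ with Dirichlet conditions, and let $\zeta(s)=u_\beta+\mathrm i sf_\beta$. The optimality conditions give

$$(sA+\mathrm i)\zeta=\mathrm i\hat u,\qquad \|A\zeta\|=\|X(s)\|/s=\sqrt{J(\beta)/\beta}. \tag{4.1}$$

The discrete solution $\zeta_k$ on level $k$ is the Galerkin approximation for the form $b(v,w)=s(\nabla v,\nabla w)+\mathrm i(v,w)$. With $\|v\|_s^2=s\|\nabla v\|^2+\|v\|^2$, we have

$$\operatorname{Re}\big(e^{-\mathrm i\pi/4}b(v,v)\big)=\|v\|_s^2/\sqrt2,\qquad |b(v,w)|\le\|v\|_s\|w\|_s. \tag{4.2}$$

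Iterations which are robust in this norm are known; see [4], [18]. For completeness we describe one.

**LEMMA 4.1.** *For $0<s\le1$ there is an iteration for $\zeta_k$ which costs $O(n_k)$ operations per step. In $\nu$ steps it reduces the error in $\|\cdot\|_s$ by a factor $C\rho^\nu$, where $C$ and $\rho<1$ are independent of $k$ and $s$.*

*Proof.* Let $Q_m$ be the $L_2$ projection onto $V_m$, and let $Q_{-1}=0$. The multilevel norm equivalence [15] states that

$$\|\nabla v\|^2\simeq\sum_{m=0}^k4^m\|(Q_m-Q_{m-1})v\|^2,\qquad v\in V_k.$$

Put $w_m=(1+4^ms)^{-1}$. The inverse of the operator on $V_k$ which represents $\|\cdot\|_s^2$ is then spectrally equivalent to $\sum_{m=0}^kw_m(Q_m-Q_{m-1})$.

Let $k_0$ be the least $m\le k$ with $4^ms\ge1$, or $k_0=k$ if there is none. Then $\frac15\le w_m\le1$ for $m\le k_0$, and $w_{m+1}\le\frac25w_m$ for $k_0\le m<k$. Hence the last sum is spectrally equivalent to $\sum_{m=k_0}^kw_mQ_m$. By $L_2$ stability of the nodal bases $\{\phi_i^m\}$, it is also equivalent to

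$$\mathcal Bv=\sum_{m=k_0}^kw_m2^{dm}\sum_i(v,\phi_i^m)\phi_i^m.$$

This operator is applied to a residual in $O(n_k)$ operations.

Use Richardson iteration with the preconditioner $e^{-\mathrm i\pi/4}\mathcal B$. By (4.2), in the inner product $(\mathcal B^{-1}\cdot,\cdot)$ the preconditioned operator has real part at least $c>0$ and norm at most $C$. The step length $c/C^2$ gives the contraction factor $(1-c^2/C^2)^{1/2}$, in a norm uniformly equivalent to $\|\cdot\|_s$. ∎

**THEOREM 4.2.** *For* (1.1)–(1.2), *Algorithm* 3.3 *can be carried out in $O(n)$ operations. Thus, for every $\hat u\in L_2(\Omega)$, $O(n)$ operations yield a representation of the path which satisfies* (1.3) *for all $\beta$ with $h^4\le2\beta\le1$.*

*Proof.* Fix a Chebyshev point $s\in I_j$, and note that $s\le s_{2L}=1$. Céa's lemma, $H^2$ regularity, and (4.1) give

$$\|\zeta-\zeta_k\|_s\le C\epsilon_k,\qquad \epsilon_k:=\big(h_ks^{-1/2}+h_k^2s^{-1}\big)\|X(s)\|,$$

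and $\epsilon_{k-1}\le4\epsilon_k$.

Solve exactly on level 0. On each level $k=1,\dots,\ell(j)$, start from the previous result and take a fixed number of steps, enough to reduce the error by a factor of 8. The algebraic errors $a_k$, measured in $\|\cdot\|_s$, satisfy $a_k\le\frac18(a_{k-1}+5C\epsilon_k)$. By induction, $a_k\le\frac54C\epsilon_k$. The cost so far is $O(n_{\ell(j)})$.

Since $h_{\ell(j)}^2\le s_j\le s$, we have $a_{\ell(j)}\le C\|X(s_j)\|$. Another $O(j+1)$ steps reduce this by a factor $4^{-j}$. The error in $W_{\ell(j)}$ is $s$ times the $L_2$ error in $\zeta_{\ell(j)}$, and $s\le2^{j+1}\eta_L$. Hence (3.4) holds.

The work for $I_j$ is $O((j+2)^2n_{\ell(j)})$, and (3.8) completes the proof. ∎

## 5. Lower bounds.

We first show that (1.3) is the right accuracy to ask for. The following lemma uses Verfürth's bubble functions [21]; see [13] for related bounds.

**LEMMA 5.1.** *Let $w\in H^2(\Omega)$ and $v\in V_k^1$. Let $\varphi$ be piecewise linear (or multilinear) on mesh $k$, possibly discontinuous. Complex values are allowed. Then*

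$$\|\nabla^2w\|\le C\big(h_k^{-2}\|w-v\|+\|\nabla^2w-\varphi\|\big).$$

*Proof.* Work on one element, and let $\chi$ be the square of its bubble function. Both $\chi$ and $\nabla\chi$ vanish on the boundary of the element, and $v$ is harmonic inside it. Norm equivalence for polynomials, Green's formula, and an inverse estimate give

$$c\|\varphi\|^2\le(\varphi,\chi\varphi)=(\varphi-\nabla^2w,\chi\varphi)+(w-v,\nabla^2(\chi\varphi))\le C\big(\|\varphi-\nabla^2w\|+h_k^{-2}\|w-v\|\big)\|\varphi\|.$$

Sum over the elements and use the triangle inequality. ∎

**COROLLARY 5.2.** *Let $\operatorname{osc}(\hat u)$ be the $L_2$ distance from $\hat u$ to the possibly discontinuous piecewise linear (or multilinear) functions on mesh $L$. If $h^4\le2\beta\le1$, then*

$$h^2\sqrt{J(\beta)/\beta}\le C\Big(\min_{\tilde u,\tilde f\in V_L^1}e_\beta(\tilde u,\tilde f)+h^2\beta^{-1/2}\operatorname{osc}(\hat u)\Big).$$

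*Proof.* Let $\bar u$ attain the distance. In Lemma 5.1 take $w=\zeta$, $v=\tilde u+\mathrm is\tilde f$, and $\varphi=-\mathrm i(\bar u-v)/s$. Then $\|\zeta-v\|=e_\beta$, and (4.1) gives $\|\nabla^2\zeta-\varphi\|\le(e_\beta+\operatorname{osc}(\hat u))/s$. Now use $h^2\le s$. ∎

So for piecewise linear targets, and at every $\beta$ in the range, our error is at most a constant multiple of the actual error of the discretization in [17].

We now compare ways of storing the path. Fix $C_0>0$. A finite family in $L_2(\Omega)$ *carries the path* if, whenever $h^4\le2\beta\le1$, its span contains $\tilde u$ and $\tilde f$ satisfying (1.3) with $C=C_0$. The family may depend on $\hat u$ and $h$ in any way. If its members are finite element functions from any levels of the hierarchy, its *size* is the total length of their nodal vectors, each taken on its own level. For large enough $C_0$, Theorem 3.4 provides a family of quadratic functions of size $O(n)$.

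**THEOREM 5.3.** *For each $C_0$ there is $c>0$ such that, for all large $L$, the following hold.*

(i) *For some $\hat u$, every family which carries the path has at least $c\log^2n$ members.*

(ii) *For some $\hat u$, every family from $\bigcup_kV_k^1$ which carries the path has size at least $cn\log n$.*

(iii) *If the right-hand side of* (1.3) *is relaxed to $C_0h^2\|\hat u\|/\sqrt{2\beta}$, then* (ii) *holds with the lower bound $cn(\log n)^{1-d/4}$.*

*Proof.* We first select eigenvalues of $A$. Fix a nonzero $\chi\in C_0^\infty(\Omega)$. For $t\ge1$ the function $v=\chi e^{\mathrm i\sqrt t\,x_1}$ satisfies $\|(A-t)v\|\le C\sqrt t\,\|v\|$, so $A$ has an eigenvalue within $C\sqrt t$ of $t$.

Let $1/\log(1/h)\le\tau\le5$ and $m=\lfloor\log(1/h)/(5\tau)\rfloor$. Apply this observation to $t=h^{-1/2}e^{2\tau k}$ for $k=1,\dots,m$. The relative deviations are $O(h^{1/4})$. For small $h$ we therefore obtain eigenvalues with

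$$h^{-1/2}\le\lambda_1<\dots<\lambda_m\le h^{-1},\qquad \lambda_{k+1}\ge e^\tau\lambda_k.$$

Let $\xi_1,\dots,\xi_m$ be corresponding real orthonormal eigenfunctions.

*Case* (i). Take $\tau=\pi^2/\log(1/h)$, so that $m\simeq\log^2n$, and take $\hat u=\sum_k\lambda_k\xi_k$. Since $u_\beta=(I+s^2A^2)^{-1}\hat u$, at $s=1/\lambda_l$ we have

$$\lambda_l^{-1}u_\beta=\sum_kG_{kl}\xi_k,\qquad G_{kl}=\frac{\lambda_k\lambda_l}{\lambda_k^2+\lambda_l^2}.$$

Now $\|X(s)\|\le\|\hat u\|\le\sqrt m/h$. By (1.3), each of these $m$ functions lies within $C_0h\sqrt m$ of the span of the family. If the family has fewer than $m$ members, it follows that $\sigma_{\min}(G)\le C_0hm$.

The matrix $G$ is a diagonally scaled positive definite Cauchy matrix; the singular values of such matrices are studied in [3]. Cauchy's determinant formula gives

$$(G^{-1})_{kk}=2\prod_{l\ne k}\Big(\frac{\lambda_k^2+\lambda_l^2}{\lambda_k^2-\lambda_l^2}\Big)^2\le2\prod_{r\ge1}\coth^4(r\tau)\le2e^{\pi^2/(2\tau)}=2h^{-1/2},$$

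where we used $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Thus $\sigma_{\min}(G)\ge1/\operatorname{trace}(G^{-1})\ge h^{1/2}/(2m)$. For small $h$ this contradicts the previous bound.

*Case* (ii). Take $\tau=5$, so that $m\simeq\log n$ and $\lambda_{k+1}\ge100\lambda_k$. Let $\hat u=\sum_k\lambda_k^{-1/2}\xi_k$ and $w_l=-\mathrm i\lambda_l^{-1/2}\zeta(1/\lambda_l)$. By (4.1),

$$Aw_l=\sum_k\frac{\sqrt{\lambda_k\lambda_l}}{\lambda_k+\mathrm i\lambda_l}\,\xi_k.$$

The coefficient matrix has diagonal entries of modulus $1/\sqrt2$. Its other entries have modulus at most $10^{-|k-l|}$, so its off-diagonal part has norm at most $2/9$. Its singular values therefore lie in $[\frac14,1]$. In particular $\|Aw_l\|\le1$. By (1.3) and (4.1), the complex span of the family contains $\tilde w_l$ with

$$\|w_l-\tilde w_l\|\le\delta h^2,\qquad \delta=C_0. \tag{5.1}$$

Let $Q$ be the $L_2$ projection onto $V_{L-q}^1$, where $q$ is to be chosen. For $w\in\operatorname{span}\{\xi_k\}$, apply Lemma 5.1 on level $L-q$, with $v=Qw$ and with $\varphi$ the elementwise mean of $\nabla^2w$. Poincaré's inequality gives

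$$\|\nabla^2w-\varphi\|\le Ch_{L-q}\sqrt{\lambda_m}\,\|Aw\|\le C2^qh^{1/2}\|Aw\|.$$

If $2^qh^{1/2}$ is small enough, this term can be absorbed, and

$$\|(I-Q)w\|\ge c_14^qh^2\|Aw\|$$

with $c_1>0$ independent of $q$. Choose the least $q\ge0$ with $c_14^q\ge8\delta$. The smallness condition then holds for large $L$. All singular values of the map $Ya=(I-Q)\sum_la_lw_l$, $a\in\mathbb C^m$, are at least $2\delta h^2$.

Define $\tilde Y$ in the same way from the $\tilde w_l$. Its rank is at most the number $N$ of members of the family which lie outside $V_{L-q}^1$. The Eckart–Young theorem and (5.1) give

$$4(m-N)\delta^2h^4\le\|Y-\tilde Y\|_F^2\le m\delta^2h^4.$$

Hence $N\ge3m/4$, and the size of the family is at least

$$\tfrac34m\dim V_{L-q}^1\ge c\,2^{-dq}mn. \tag{5.2}$$

Since $q$ does not depend on $L$, this proves (ii).

*Case* (iii). Keep $\tau=5$, take $\hat u=\sum_k\xi_k$, and put $w_l=-\mathrm i\lambda_l^{-1}\big(2\zeta(2/\lambda_l)-\zeta(1/\lambda_l)\big)$. With $x=\lambda_k/\lambda_l$, the coefficient of $\xi_k$ in $Aw_l$ is

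$$\frac{\mathrm ix}{(2x+\mathrm i)(x+\mathrm i)}.$$

Its modulus is $1/\sqrt{10}$ for $k=l$, and at most $100^{-|k-l|}$ otherwise. The singular values again lie in $[\frac14,1]$. The relaxed tolerance gives (5.1) with $\delta=2C_0\sqrt m$. The argument of case (ii) now applies with $4^q\simeq\sqrt m$, for which $2^qh^{1/2}\to0$ still holds. Then (5.2) gives the bound $cnm^{1-d/4}$. ∎

The first two bounds are attained.

**PROPOSITION 5.4.** *Let $C_0$ be large enough. For every $\hat u$, the path is carried by $O(\log^2n)$ functions in $V_L^1$. It is also carried by a family from $\bigcup_kV_k^1$ of size $O(n\log n)$.*

*Proof.* Define $W_\ell$ using linear elements, so that (2.4), (2.7), and Lemma 3.2 apply. On $I_j$, the polynomial $\Pi_j^{j+1}W_L$ is within $Ch^2\|X(s_j)\|$ of $W_L$. There are $2L$ intervals, and the first claim follows.

For the second, put $k=L-\lfloor j/2\rfloor$, so that $\eta_k\le s_j$. On $I_j$ use the multilevel interpolant (compare [19])

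$$\Pi_j^{j+1}W_k+\sum_{\ell=k+1}^L\Pi_j^{2(L-\ell)+1}(W_\ell-W_{\ell-1}).$$

By (3.2) and (3.3), it differs from $W_L$ by at most

$$Ch^2\|X(s_j)\|\Big((2/3)^j+\sum_{\ell\le L}(4/9)^{L-\ell}\Big)\le Ch^2\|X(s_j)\|.$$

The vectors which define it have total length at most $C(j+2)n_k+C\sum_{\ell\le L}(L-\ell+1)n_\ell=O(n)$. Summing over the $2L$ intervals completes the proof. ∎

## 6. Conclusion.

For distributed Poisson control on a convex polygon or polyhedron, the regularization path over $h^4\le2\beta\le1$ can be computed to discretization accuracy in $O(n)$ operations. This is the order of a single solve. Both the coarsening and the higher degree matter: in the worst case, bases of fine-grid vectors have size of order $n\log^2n$, and multilevel bases of linear elements have size of order $n\log n$. These lower bounds concern methods which store a spanning family as nodal vectors, and they say nothing about other representations.

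Theorem 3.4 uses only (2.4), (2.5), and the growth of $n_\ell$. It does not need $T$ to be self-adjoint or a function of the Laplacian, which is why it covers subdomain and boundary control. For those problems an $O(n)$ operation count would also require a solver with the properties established in section 4.

The results are asymptotic. We have not optimized the constants, which grow as $\theta$ decreases, and we report no computations. Bound constraints are not covered, because they destroy the analytic dependence on $\beta$ used in Lemma 3.2.

## REFERENCES

[1] H. Al Daas and D. Palitta, *Minimal residual rational Krylov subspace method for sequences of shifted linear systems*, arXiv:2507.00267, 2025.

[2] L. Banjai, J. M. Melenk, R. H. Nochetto, E. Otárola, A. J. Salgado, and C. Schwab, *Tensor FEM for spectral fractional diffusion*, Found. Comput. Math., 19 (2019), pp. 901–962.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

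[4] J. H. Bramble, J. E. Pasciak, and P. S. Vassilevski, *Computational scales of Sobolev norms with application to preconditioning*, Math. Comp., 69 (2000), pp. 463–480.

[5] A. Brandt and O. E. Livne, *Multigrid Techniques: 1984 Guide with Applications to Fluid Dynamics*, revised ed., SIAM, Philadelphia, 2011.

[6] C. Burstedde and A. Kunoth, *Fast iterative solution of elliptic control problems in wavelet discretization*, J. Comput. Appl. Math., 196 (2006), pp. 299–319.

[7] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

[8] A. Frommer and P. Maass, *Fast CG-based methods for Tikhonov–Phillips regularization*, SIAM J. Sci. Comput., 20 (1999), pp. 1831–1850.

[9] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *Quasi-best approximation in optimization with PDE constraints*, Inverse Problems, 36 (2020), paper 014004.

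[10] A. Griesbaum, B. Kaltenbacher, and B. Vexler, *Efficient computation of the Tikhonov regularization parameter by goal-oriented adaptive discretization*, Inverse Problems, 24 (2008), paper 025025.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] U. Langer, R. Löscher, O. Steinbach, and H. Yang, *Robust finite element discretization and solvers for distributed elliptic optimal control problems*, arXiv:2207.04664, 2022.

[13] Q. Lin, H. Xie, and J. Xu, *Lower bounds of the discretization error for piecewise polynomials*, Math. Comp., 83 (2014), pp. 1–13.

[14] Y. Maday, A. T. Patera, and G. Turinici, *A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations*, J. Sci. Comput., 17 (2002), pp. 437–446.

[15] P. Oswald, *Multilevel Finite Element Approximation: Theory and Applications*, Teubner, Stuttgart, 1994.

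[16] J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numer. Linear Algebra Appl., 19 (2012), pp. 816–829.

[17] T. Rees, H. S. Dollar, and A. J. Wathen, *Optimal solvers for PDE-constrained optimization*, SIAM J. Sci. Comput., 32 (2010), pp. 271–298.

[18] J. Schöberl and W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 752–773.

[19] A. L. Teckentrup, P. Jantsch, C. G. Webster, and M. Gunzburger, *A multilevel stochastic collocation method for partial differential equations with random input data*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 1046–1074.

[20] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.

[21] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, Oxford, 2013.
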